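# Oblique projection without the transpose: a sharp angle threshold for the consistent split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The split feasibility problem asks for a point $x$ of a closed convex set $C$ whose image $Ax$ lies in a closed convex set $Q$. Byrne's *CQ* algorithm solves it using $A^T$ and no inverse. We ask whether, for invertible $A$, one can use $A^{-1}$ and no transpose. Suppose that the solution set $F$ is nonempty, that $A$ has condition number at most $\kappa$, and that $d(x,A^{-1}(Q))\geqslant \sin\theta\, d(x,F)$ for all $x\in C$. Put

$$\phi=\arccos\frac{2\kappa}{1+\kappa^2},\qquad \delta=\frac{\sin(\theta-\phi)}{\cos\phi}.$$

If $\theta>\phi$, the iteration $x^{k+1}=P_CA^{-1}P_QAx^k$, which Byrne showed can fail, converges with exact worst-case factor $1-\delta\sin\theta$. For $\phi<\theta\leqslant\pi/4$, an inertial version achieves the factor $e^{-\delta/6}$. In the worst case over all dimensions, no method that sees the problem only through $P_C$, $P_Q$, $A$ and $A^{-1}$ has a factor below $(1-\delta)/(1+\delta)$, even with randomization. If $\theta\leqslant\phi$, every such method needs, in the worst case, a number of calls proportional to the dimension just to halve the error.

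We obtain corresponding upper and lower bounds for consistent problems in which $A^T$ is replaced by an unmatched backprojector.

## 1. Introduction

Throughout, $C$ and $Q$ are closed convex subsets of $\mathbb R^N$. Except in section 6, $A$ is an invertible $N$ by $N$ matrix. We write $D=A^{-1}(Q)$ and assume that $F=C\cap D$ is nonempty. The *split feasibility problem* (SFP) of Censor and Elfving [5] is to find a member of $F$. We denote by $P_C$ the orthogonal projection onto $C$ and by $d(x,C)$ the distance from $x$ to $C$.

Byrne [4] solved the SFP by the *CQ* algorithm, $x^{k+1}=P_C(x^k+\gamma A^T(P_Q-I)Ax^k)$. He also considered the *oblique iteration*

$$x^{k+1}=P_C\Pi x^k,\qquad \Pi=A^{-1}P_QA. \tag{1.1}$$

It passes to the data space, corrects the data, inverts, and corrects the image. This is the pattern of iterative reconstruction and reprojection in tomography [17]. The map $\Pi$ is the projection onto $D$ in the norm $\|Ax\|$, so (1.1) mixes two geometries. Byrne discarded it after giving a planar example in which it stalls at a point outside $F$.

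That example leaves open whether the fault lies with the iteration or with its ingredients. The *CQ* algorithm shows that the inverse can be avoided if we have the transpose. Can the transpose be avoided if we have the inverse?

The answer depends on two angles. Let $\kappa$ be an upper bound for the condition number $\|A\|\,\|A^{-1}\|$, and define $\phi\in[0,\pi/2)$ by

$$\cos\phi=\frac{2\kappa}{1+\kappa^2}. \tag{1.2}$$

This is the angle in the inequalities of Kantorovich and Wielandt [11]. We say that the sets *meet at angle at least* $\theta\in(0,\pi/2)$ if

$$d(x,D)\geqslant\sin\theta\; d(x,F)\qquad\text{for all }x\in C. \tag{1.3}$$

This is a form of linear regularity [2]. It holds for some $\theta$ if $C$ and $Q$ are polyhedral, or if $C$ is bounded and $A(C)$ meets the interior of $Q$. It does not require the solution to be unique. We denote by $\mathcal P(\kappa,\theta)$ the class of problems obeying these two bounds, and set

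$$\delta=\frac{\sin(\theta-\phi)}{\cos\phi}=\sin\theta-\cos\theta\tan\phi. \tag{1.4}$$

We show that (1.1) solves every problem in $\mathcal P(\kappa,\theta)$ exactly when $\theta>\phi$. Byrne's example has $\theta=45^\circ$ and $\phi\approx48.2^\circ$, so it lies just on the wrong side.

Our main result is that the same threshold governs every method built from $P_C$, $P_Q$, $A$ and $A^{-1}$. When $\theta\leqslant\phi$, no such method has a rate independent of the dimension. When $\theta>\phi$ and $\delta\leqslant1/2$, the optimal dimension-independent number of calls for a small relative error $\epsilon$ has order $\delta^{-1}\log(1/\epsilon)$. For small angles (1.1) does not attain this order, but the following algorithm does.

**Algorithm 1.1 (the inertial oblique algorithm).** *Choose $x^{-1}=x^0\in C$. For $k=0,1,\ldots,$ put*

$$\begin{aligned}w^k&=x^k+(1-\sin\theta)^2(x^k-x^{k-1}),\\ x^{k+1}&=P_C\bigl(w^k+\cos^2\!\phi\;A^{-1}(P_Q-I)Aw^k\bigr).\end{aligned} \tag{1.5}$$

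Lewis, Luke and Malick [14] and Kruger and Thao [13] proved local linear convergence of inexact alternating projections when the errors are small compared with the angle of a transversal intersection. Theorem 2.1 is a global convex counterpart of those results, with the exact factor.

The inertial step is Nesterov's [19], in the projected form of [3]. Aujol *et al* [1] analysed it for exact gradients and nonunique minimizers, and we use their device of letting the reference solution move with the iterate. For strongly convex problems, acceleration is known to survive sufficiently small relative errors in the gradient [10, 12]. Here we allow a constraint, dispense with strong convexity, and obtain the optimal order all the way to the threshold of failure.

Lower bounds by polynomial approximation are classical for linear equations [18], and reductions of randomized methods to Krylov methods appear in [6]. Dereziński, Epperly and Meyer [8] showed that solving $Ax=b$ from products with $A$ alone requires order $N$ products; see [16] for an algorithm in that setting. With $A^{-1}$ available that problem is trivial, but we show that constraints restore the obstruction precisely when $\theta\leqslant\phi$. To our knowledge, this threshold for general methods and the matching bounds above it are new.

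## 2. Convergence of the oblique iteration

**Theorem 2.1.** *Let $\theta>\phi$. For every problem in $\mathcal P(\kappa,\theta)$ and every $x^0\in C$, the sequence (1.1) converges to a member of $F$, and*

$$d(x^{k+1},F)\leqslant(1-\delta\sin\theta)\,d(x^k,F). \tag{2.1}$$

*For every $\kappa$ and $\theta$, whatever the sign of $\delta$, there is a planar problem in $\mathcal P(\kappa,\theta)$ for which (2.1) is an equality. For that problem the iteration stalls if $\theta=\phi$, and diverges from every $x^0\in C\setminus F$ if $\theta<\phi$.*

### 2.1. Some preliminary results

We repeatedly use the projection inequality $\langle x-P_Cx,\,c-P_Cx\rangle\leqslant0$, valid for $c\in C$. We also use the Kantorovich inequality [11] for the matrix $AA^T$, which in our notation reads

$$\cos\phi\,\|A^Tv\|\,\|A^{-1}v\|\leqslant\|v\|^2\qquad\text{for all }v. \tag{2.2}$$

**Lemma 2.1.** *For every $x\in\mathbb R^N$ we have $\Pi x\in D$ and*

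$$\cos\phi\,\|x-\Pi x\|\leqslant d(x,D), \tag{2.3}$$

$$\|\Pi x-P_Dx\|\leqslant\tan\phi\;d(x,D), \tag{2.4}$$

$$\|\cos^2\!\phi\,(x-\Pi x)-(x-P_Dx)\|\leqslant\sin\phi\;d(x,D). \tag{2.5}$$

**Proof.** Clearly $A\Pi x\in Q$. Put $v=Ax-P_QAx$, $b=x-\Pi x=A^{-1}v$ and $r=x-P_Dx$. Since $AP_Dx\in Q$, the projection inequality for $Q$ gives

$$\|v\|^2\leqslant\langle v,Ar\rangle\leqslant\|A^Tv\|\,\|r\|.$$

Together with (2.2), this gives $\cos\phi\,\|b\|\leqslant\|r\|$, which is (2.3).

The projection inequality for $D$ gives $\langle b,r\rangle\geqslant\|r\|^2$. Hence

$$\|b-r\|^2\leqslant\|b\|^2-\|r\|^2\leqslant\tan^2\!\phi\,\|r\|^2$$

and

$$\|\cos^2\!\phi\;b-r\|^2\leqslant(\cos^2\!\phi-2\cos^2\!\phi+1)\|r\|^2=\sin^2\!\phi\,\|r\|^2.\qquad\square$$

**Lemma 2.2.** *If (1.3) holds and $y\in D$, then $d(P_Cy,F)\leqslant\cos\theta\;d(y,F)$.*

**Proof.** Put $x=P_Cy$, $z=P_Fx$, $d=\|x-z\|$ and $h=\|x-y\|$. We may assume $d>0$. The point $q=(d^2y+h^2z)/(d^2+h^2)$ belongs to $D$. Since $\langle y-x,z-x\rangle\leqslant0$,

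$$d^2\sin^2\theta\leqslant\|x-q\|^2\leqslant\frac{d^2h^2}{d^2+h^2}.$$

Therefore $d^2\leqslant(d^2+h^2)\cos^2\theta$. For every $z'\in F$ the projection inequality gives

$$\|y-z'\|^2\geqslant h^2+\|x-z'\|^2\geqslant h^2+d^2,$$

and the lemma follows. □

### 2.2. Proof of the convergence theorem

Let $x\in C\setminus F$, $z=P_Fx$ and $d=\|x-z\|$. Write $d(x,D)=d\sin\alpha$, with $\theta\leqslant\alpha\leqslant\pi/2$. The projection inequality gives $\|P_Dx-z\|\leqslant d\cos\alpha$. By (2.4), and because $\alpha\geqslant\theta>\phi$,

$$\|\Pi x-z\|\leqslant d(\cos\alpha+\tan\phi\sin\alpha)=d\,\frac{\cos(\alpha-\phi)}{\cos\phi}\leqslant d\,\frac{\cos(\theta-\phi)}{\cos\phi}.$$

Lemma 2.2 now gives (2.1), since $\cos\theta\cos(\theta-\phi)/\cos\phi=1-\delta\sin\theta$. Points of $F$ are fixed, so (2.1) holds for them as well. Moreover,

$$\|x^{k+1}-x^k\|\leqslant\|\Pi x^k-x^k\|\leqslant d(x^k,F)/\cos\phi.$$

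The steps are therefore summable, and the limit lies in $F$.

For the example, let $C$ be the line spanned by $(\sin\theta,\cos\theta)^T$, let $Q$ be the vertical axis, and let

$$A=A_\phi=\begin{bmatrix}1/\cos\phi&0\\ \tan\phi&1\end{bmatrix}. \tag{2.6}$$

For a 2 by 2 matrix, the condition number plus its reciprocal equals the sum of the squared entries divided by the absolute value of the determinant. Here that quotient is $2/\cos\phi$, so the condition number is $\kappa$.

We have $D=Q$ and $F=\{0\}$, and (1.3) is an equality. Since $\Pi(x_1,x_2)^T=(0,x_2+x_1\tan\phi)^T$, the map $P_C\Pi$ acts on $C$ as multiplication by

$$\cos\theta\,(\cos\theta+\sin\theta\tan\phi)=1-\delta\sin\theta.\qquad\square$$

## 3. Convergence of the inertial oblique algorithm

**Theorem 3.1.** *Let $\phi<\theta\leqslant\pi/4$. For every problem in $\mathcal P(\kappa,\theta)$, the sequence (1.5) converges to a member of $F$, and*

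$$d(x^k,F)\leqslant\frac{\sqrt3}{\sin\theta}\;e^{-k\delta/6}\,d(x^0,D). \tag{3.1}$$

We prove a more general statement, which will be used again in section 6. Let $H$ be any matrix with $\|H\|\leqslant1$, and let $Q'$ be a closed convex set such that $F=\{x\in C\,|\,Hx\in Q'\}$. Put

$$\rho(x)=d(Hx,Q'),\qquad G(x)=H^T(I-P_{Q'})Hx.$$

We call a vector $g$ an *$s$-gradient at $w$* if $\|g-G(w)\|\leqslant s\rho(w)$.

**Proposition 3.1.** *Let $0\leqslant s<a<1$, and suppose that $\rho(x)\geqslant a\,d(x,F)$ for all $x\in C$. Let $x^{-1}=x^0\in C$ and*

$$w^k=x^k+(1-a)^2(x^k-x^{k-1}),\qquad x^{k+1}=P_C(w^k-g^k), \tag{3.2}$$

*where $g^k$ is any $s$-gradient at $w^k$. Then $\{x^k\}$ converges to a member of $F$ and, with $\eta=a-s^2/a$,*

$$a^2d(x^k,F)^2\leqslant3(1-\eta/3)^k\rho(x^0)^2. \tag{3.3}$$

### 3.1. A one-step inequality

The following lemma needs no regularity assumption.

**Lemma 3.1.** *Let $g$ be an $s$-gradient at $w$ and let $x^+=P_C(w-g)$. Let $x\in C$, $z\in F$, $0<t\leqslant1$ and $u=(1-t)x+tz$. Then*

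$$\rho(x^+)^2+(1-s^2/t)\|x^+-u\|^2\leqslant(1-t)\rho(x)^2+\|w-u\|^2. \tag{3.4}$$

**Proof.** Put $v=(I-P_{Q'})Hw$, so that $\|v\|=\rho(w)$ and $G(w)=H^Tv$. From $\rho(x^+)\leqslant\|v+H(x^+-w)\|$ we get

$$\rho(x^+)^2\leqslant\rho(w)^2+2\langle G(w),x^+-w\rangle+\|x^+-w\|^2. \tag{3.5}$$

By convexity, $\rho(u)\leqslant(1-t)\rho(x)$. The projection inequality for $Q'$ therefore gives

$$\begin{aligned}2\langle G(w),u-w\rangle&\leqslant2\langle v,(I-P_{Q'})Hu-v\rangle\\&\leqslant2(1-t)\rho(w)\rho(x)-2\rho(w)^2\\&\leqslant(1-t)\rho(x)^2-(1+t)\rho(w)^2.\end{aligned}$$

Combining this with (3.5), we obtain

$$2\langle G(w),u-x^+\rangle\leqslant(1-t)\rho(x)^2-\rho(x^+)^2-t\rho(w)^2+\|x^+-w\|^2. \tag{3.6}$$

The term $-t\rho(w)^2$ absorbs the error in the gradient, because

$$2\langle g-G(w),u-x^+\rangle\leqslant t\rho(w)^2+(s^2/t)\|x^+-u\|^2. \tag{3.7}$$

Finally, $u\in C$, so the projection inequality for $C$ gives

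$$\|x^+-w\|^2+\|x^+-u\|^2-\|w-u\|^2\leqslant2\langle g,u-x^+\rangle.$$

Bounding the right side by the sum of (3.6) and (3.7) yields (3.4). □

### 3.2. Proofs of the proposition and the theorem

**Proof of proposition 3.1.** Put

$$\beta=(1-a)^2,\qquad\lambda=1-\eta/3,\qquad\mu=(1-a)(1-a+\eta).$$

Note that $0<\eta\leqslant a$ and $1-s^2/a=1-a+\eta$. Write

$$d_k=d(x^k,F),\qquad m_k=\|x^k-x^{k-1}\|,\qquad\psi_k=\rho(x^k)^2-a^2d_k^2\geqslant0.$$

We apply lemma 3.1 with $w=w^k$, $x=x^k$, $z=P_Fx^k$ and $t=a$. Expanding the squares and using $\|x^{k\pm1}-z\|\geqslant d_{k\pm1}$, we find

$$\|x^{k+1}-u\|^2\geqslant(1-a)m_{k+1}^2+ad_{k+1}^2-a(1-a)d_k^2$$

and

$$\|w^k-u\|^2\leqslant\beta(\beta+a)m_k^2+a(\beta+a)d_k^2-a\beta d_{k-1}^2.$$

Substitution in (3.4) gives

$$\begin{aligned}\psi_{k+1}+\mu m_{k+1}^2+a(1+\eta)d_{k+1}^2\leqslant{}&(1-a)\psi_k+\beta(\beta+a)m_k^2\\&+a\bigl(1+\beta+(1-a)\eta\bigr)d_k^2-a\beta d_{k-1}^2.\end{aligned} \tag{3.8}$$

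Define

$$E_k=\psi_k+\mu m_k^2+a(1+\eta)d_k^2-(a\beta/\lambda)d_{k-1}^2.$$

By (3.8), the inequality $E_{k+1}\leqslant\lambda E_k$ follows from three comparisons of coefficients:

$$1-a\leqslant\lambda,\qquad\beta(\beta+a)\leqslant\lambda\mu,\qquad1+\beta+(1-a)\eta-\beta/\lambda\leqslant\lambda(1+\eta).$$

The first holds because $\eta\leqslant a$. The second holds because $\beta+a\leqslant1$ and $\lambda(1-a+\eta)\geqslant1-a$. In the third, the right side minus the left side equals

$$\frac\eta3\Bigl(3a-1-\eta+\frac\beta\lambda\Bigr)\geqslant\frac\eta3\bigl(3a-1-a+(1-2a)\bigr)=0.$$

Since $1+\eta-\beta/\lambda\leqslant3a$, we have $E_0\leqslant\rho(x^0)^2+2a^2d_0^2\leqslant3\rho(x^0)^2$. Consequently,

$$\mu m_k^2+ad_k^2\leqslant3\lambda^k\rho(x^0)^2+(a\beta/\lambda)d_{k-1}^2. \tag{3.9}$$

Inequality (3.3) holds for $k=0$. If it holds for $k-1$, then (3.9) gives

$$a^2d_k^2\leqslant3\lambda^k\rho(x^0)^2\,(a+\beta/\lambda^2).$$

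The last factor is at most one, because $\lambda^2\geqslant1-a$. This proves (3.3). By (3.9) the steps $m_k$ decay geometrically, so the sequence converges, and its limit lies in $F$. □

**Proof of theorem 3.1.** Take $H=I$, $Q'=D$, $a=\sin\theta$ and $s=\sin\phi$. By (2.5), the vector $\cos^2\!\phi\,(w-\Pi w)$ is an $s$-gradient at $w$, so (1.5) is a case of (3.2). Since $\theta\leqslant\theta+2\phi\leqslant\pi-\theta$,

$$\frac\eta\delta=\frac{\cos\phi\,\sin(\theta+\phi)}{\sin\theta}=\frac12\Bigl(1+\frac{\sin(\theta+2\phi)}{\sin\theta}\Bigr)\geqslant1.$$

Thus (3.3) implies (3.1). □

The convergence proofs for theorems 2.1 and 3.1 use only the facts that $\Pi x\in D$ and that (2.3) holds. They therefore apply to any approximate projection that returns a point of $D$ within $1/\cos\phi$ times the least distance.

## 4. Lower bounds for transpose-free methods

A *transpose-free method* is given $N$, $\kappa$, $\theta$ and a point $x^0\in C$. It may evaluate any of the maps $P_C$, $P_Q$, $A$ and $A^{-1}$ at any vector, and each evaluation is one *call*. It may choose its calls adaptively and at random, and may do unlimited (measurable) computation between them. It then returns a vector $\hat x$. In the theorems, $\mathbb E$ denotes expectation over the random choices of the method.

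**Theorem 4.1.** *Let $\theta>\phi$, let $1\leqslant k\leqslant m$, and let $N=2(8k+4)^2(m+1)$. Consider a transpose-free method that makes at most $m$ calls, of which at most $k$ are to $P_Q$. There are a problem in $\mathcal P(\kappa,\theta)$, with $C$ and $Q$ affine, and a point $x^0\in C\setminus F$ for which*

$$\mathbb E\,d(\hat x,F)^2\geqslant\frac12\Bigl(\frac{1-\delta}{1+\delta}\Bigr)^{2k}d(x^0,F)^2. \tag{4.1}$$

**Theorem 4.2.** *Let $\theta\leqslant\phi$ and let $N$ be even. Consider a transpose-free method that makes at most $m<N/2$ calls to $A$ and $A^{-1}$ together. There are a problem in $\mathcal P(\kappa,\theta)$, with $C$ and $Q$ affine, and a point $x^0\in C\setminus F$ for which*

$$\mathbb E\,d(\hat x,F)^2\geqslant(1-2m/N)\,d(x^0,F)^2. \tag{4.2}$$

*This remains true if the method is told $C$ and $Q$ in advance.*

Let $n(\epsilon)$ be the least number of calls with which a transpose-free method can guarantee $\mathbb E\,d(\hat x,F)^2\leqslant\epsilon^2d(x^0,F)^2$ throughout $\mathcal P(\kappa,\theta)$, in every dimension.

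**Corollary 4.1.** *If $\theta\leqslant\phi$, then $n(\epsilon)=\infty$ for every $\epsilon<1$. If $0<\delta\leqslant1/2$ and $0<\epsilon\leqslant\frac12\sin\theta$, then*

$$c_1\,\delta^{-1}\log(1/\epsilon)\leqslant n(\epsilon)\leqslant c_2\,\delta^{-1}\log(1/\epsilon),$$

*where $c_1$ and $c_2$ are positive absolute constants.*

The *CQ* algorithm meets no such barrier. Apply lemma 3.1 with $H=A/\|A\|$, $Q'=Q/\|A\|$, $s=0$ and $t=1$. It shows that, for $\gamma=1/\|A\|^2$, each *CQ* step divides $d(x^k,F)^2$ by at least $1+\sin^2\theta/\kappa^2$.

### 4.1. Three lemmas

The first lemma bounds polynomials on an ellipse. For $0<\delta\leqslant a<1$, put

$$f(\zeta)=\tfrac12\bigl((1+a)-(1-a)\zeta\bigr),\qquad\Lambda(\zeta)=\tfrac12f(\zeta)\bigl((1+\delta)-(1-\delta)\zeta^{-1}\bigr).$$

On the unit circle, direct calculation gives

$$|f(\zeta)|^2=a^2+\tfrac14(1-a^2)|1-\zeta|^2,\qquad\Lambda(\zeta)=f(\zeta)\Bigl(\overline{f(\zeta)}-\tfrac12(a-\delta)(1+\bar\zeta)\Bigr). \tag{4.3}$$

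The function $\Lambda$ vanishes at $r=(1-\delta)/(1+\delta)\in(0,1)$.

**Lemma 4.1.** *There are points $\zeta_0,\ldots,\zeta_{2k}$ on the unit circle and weights $\nu_l\geqslant0$ with sum one such that*

$$\sum_l\nu_l\,|\pi(\Lambda(\zeta_l))|^2\geqslant r^{2k}$$

*for every real polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$.*

**Proof.** The vector $(r,r^2,\ldots,r^{2k})$ is the average of $(\mathrm{Re}\,\zeta,\ldots,\mathrm{Re}\,\zeta^{2k})$ over the circle with respect to the Poisson kernel at $r$. By Carathéodory's theorem it is a convex combination of $2k+1$ such vectors. This defines the $\zeta_l$ and $\nu_l$.

It follows that $q(r)=\sum_l\nu_l\,\mathrm{Re}\,q(\zeta_l)$ for every real polynomial $q$ of degree at most $2k$. Take $q(\zeta)=\zeta^k\pi(\Lambda(\zeta))$. Then $r^k=q(r)\leqslant\sum_l\nu_l|\pi(\Lambda(\zeta_l))|$, and the Cauchy inequality completes the proof. □

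The second lemma shows that calls outside the natural Krylov spaces are of little help. It is a variant of the rotation arguments of [6, 18].

Let $X$ and $Y$ be two copies of $\mathbb R^n$. Consider finitely many affine maps, each from one of these spaces to one of them, with one map *distinguished*. Suppose that there are increasing sequences of subspaces $X_j\subseteq X$ and $Y_j\subseteq Y$, for $j\geqslant0$, called the *levels*, with the following property. The distinguished map carries level $j$ of its domain into level $j+1$ of its target, and every other map carries level $j$ into level $j$.

We *lift* these data by replacing each of $X$ and $Y$ by the space of $n$ by $p$ matrices, with the Frobenius norm. Fix a unit vector $e\in\mathbb R^p$. A vector $z$ becomes $ze^T$, and a map $\xi\mapsto T\xi+t$ becomes $\Xi\mapsto T\Xi+te^T$. We then transport the two lifted spaces, and the maps, to $\mathbb R^{np}$ by independent, uniformly distributed linear isometries $U$ and $V$.

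**Lemma 4.2.** *Fix $z\in X$. Suppose that a procedure returns $\hat x$ after at most $m$ calls to the transported maps, at most $k$ of them to the distinguished one. Then, averaging also over $U$ and $V$,*

$$\mathbb E\|\hat x-U(ze^T)\|^2\geqslant\Bigl(1-\frac{n(m+1)}p\Bigr)d(z,X_k)^2.$$

**Proof.** We condition on the random choices of the procedure and generate $U$ and $V$ as they are needed. At each stage $U$ has been specified on a subspace $S$. Conditionally on the past, its restriction to $S^\perp$ is a uniformly distributed isometry onto $(US)^\perp$. The same holds, independently, for $V$ and a subspace $S'$. Initially $S=S'=\{0\}$.

Let $\Gamma_1,\ldots,\Gamma_{m+1}$ be independent standard Gaussian $n$ by $p$ matrices. Suppose that the $i$th call submits a vector $x$ on the side of $X$; the other side is treated in the same way. If $x\notin US$, consider its normalized component orthogonal to $US$. The preimage of this component under $U$ is uniform on the unit sphere of $S^\perp$. We may therefore take that preimage to be the normalized projection of $\Gamma_i$ onto $S^\perp$, and adjoin $\Gamma_i$ to $S$.

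Now $U^{-1}x$ is known, and we apply the lifted map to it. We adjoin the result to $S$ or $S'$, as appropriate, drawing the image of any new direction from its conditional distribution. This determines the answer and preserves the description of $U$ and $V$ above. At the end we expose $U^{-1}\hat x$ in the same way, using $\Gamma_{m+1}$.

Let $W\subseteq\mathbb R^p$ be the span of the rows of all the $\Gamma_i$. By induction, after $j$ distinguished calls every member of $S$ has the form $\xi e^T+\Omega$, where $\xi\in X_j$ and the rows of $\Omega$ lie in $W$. The same holds for $S'$ with $Y_j$.

In particular, $U^{-1}\hat x=\xi e^T+\Omega$ with $\xi\in X_k$. Multiplying on the right by $P_{W^\perp}$, we obtain

$$\|U^{-1}\hat x-ze^T\|\geqslant\|\xi-z\|\,\|P_{W^\perp}e\|\geqslant d(z,X_k)\,\|P_{W^\perp}e\|.$$

The distribution of $W$ is rotation invariant and $\dim W\leqslant n(m+1)$. Hence $\mathbb E\|P_{W^\perp}e\|^2\geqslant1-n(m+1)/p$. □

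The third lemma is a mean-square form of the obstruction in [8].

**Lemma 4.3.** *Let $U$ be a uniformly distributed $n$ by $n$ orthogonal matrix and let $b$ be a fixed unit vector. If $\hat v$ is computed from at most $m<n$ adaptively chosen products $Uv_i$, then $\mathbb E\|\hat v-U^Tb\|^2\geqslant1-m/n$.*

**Proof.** We may assume that there are exactly $m$ queries and that they are orthonormal. Each $Uv_i$ is conditionally uniform on the unit sphere orthogonal to the earlier answers. The answers thus form a uniformly distributed orthonormal system, and $\mathbb E\langle Uv_i,b\rangle^2=1/n$.

Given the answers, the component of $U^Tb$ orthogonal to the $v_i$ has mean zero and squared length $1-\sum_i\langle Uv_i,b\rangle^2$. The conditional mean-square error is at least this quantity. □

### 4.2. Proofs of the lower bounds

**Proof of theorem 4.1.** Put $a=\sin\theta$, so that $a-\delta=\cos\theta\tan\phi$, and take $\zeta_l$ and $\nu_l$ from lemma 4.1. Let $X=Y=(\mathbb C^2)^{2k+1}$, regarded as a real space of dimension $n=8k+4$. In the $l$th block, the vector

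$$c_l=\bigl(f(\zeta_l),\;\tfrac12\cos\theta\,(1+\zeta_l)\bigr)^T$$

has length one, by (4.3). Define

$$C_0=\bigoplus_l\mathbb C\,c_l,\qquad D_0=\bigoplus_l(\{0\}\times\mathbb C),\qquad z=(\sqrt{\nu_l}\,c_l)_l.$$

Let $A_0$ act on each block by the matrix (2.6), and let $Q_0=A_0(z+D_0)$.

The condition number of $A_0$ is $\kappa$. Since $|f(\zeta_l)|\geqslant a$, we have $d(x,z+D_0)\geqslant\sin\theta\,\|x-z\|$ on $C_0$. The problem $(C_0,Q_0,A_0)$ therefore belongs to $\mathcal P(\kappa,\theta)$, and its only solution is the unit vector $z$.

Let $K$ act on each block by $K(\xi_1,\xi_2)^T=(\xi_1,-\xi_1\tan\phi)^T$. Then

$$K^2=K,\qquad A_0^{-1}P_{Q_0}A_0\,\xi=\xi-K\xi+Kz. \tag{4.4}$$

Put $T=P_{C_0}K$, and define the levels

$$X_j=\mathrm{span}_{\mathbb R}\{T^iz,\;KT^{i-1}z\;|\;1\leqslant i\leqslant j\},\qquad Y_j=A_0X_j.$$

The maps $P_{C_0}$, $A_0$ and $A_0^{-1}$ preserve the level. By (4.4), $P_{Q_0}$ carries $Y_j$ into $Y_{j+1}$.

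By (4.3), $T$ acts on $\mathbb C\,c_l$ as multiplication by $\Lambda(\zeta_l)$. If $\xi\in X_k$, then $P_{C_0}(z-\xi)=\pi(T)z$ for a real polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$. Lemma 4.1 now gives $d(z,X_k)\geqslant r^k$.

Apply lemma 4.2 with $p=2n(m+1)$, so that $np=N$, and with $P_{Q_0}$ distinguished. The lifted maps are the four maps of an SFP. That problem is the orthogonal sum of the problem above and $p-1$ copies of $(C_0,A_0D_0,A_0)$.

For every $U$ and $V$, the transported problem thus lies in $\mathcal P(\kappa,\theta)$. It has $F=\{U(ze^T)\}$, and the point $x^0=0\in C$ satisfies $d(x^0,F)=1$. Inequality (4.1) holds on average over $U$ and $V$, and hence for some choice of them. □

**Proof of theorem 4.2.** Let $N=2n$ and write $x=(x_1,x_2)$, with $x_1,x_2\in\mathbb R^n$. With $U$ and $b$ as in lemma 4.3, take

$$A=\begin{bmatrix}\cos\phi\;I&\sin\phi\;U\\0&I\end{bmatrix},\qquad C=\{x\,|\,x_1=0\},\qquad Q=\{y\,|\,y_1=b\sin\phi\}.$$

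Conjugation by $\mathrm{diag}(I,U)$ reduces $A$ to the case $U=I$. The formula used after (2.6) then shows that its condition number is $\kappa$.

The only solution is $(0,U^Tb)$. The first $n$ rows of $A$ are orthonormal, so that for $x\in C$

$$d(x,D)=\sin\phi\,\|Ux_2-b\|=\sin\phi\;d(x,F). \tag{4.5}$$

The problem therefore lies in $\mathcal P(\kappa,\theta)$.

The sets $C$ and $Q$ do not depend on $U$, and a call to $A$ or $A^{-1}$ can be answered with a single product by $U$. Take $x^0=0$. By lemma 4.3, inequality (4.2) holds on average over $U$, and hence for some $U$. □

The order $N$ in theorem 4.2 cannot be improved, since $N$ calls reveal every entry of $A$.

**Proof of corollary 4.1.** The first assertion follows from theorem 4.2. The lower bound follows from (4.1), since $\log(1/r)\leqslant3\delta$ when $\delta\leqslant1/2$. For the upper bound, use theorem 3.1 when $\theta\leqslant\pi/4$, noting that $\sqrt3/\sin\theta\leqslant1/\epsilon$. When $\theta>\pi/4$, use theorem 2.1, whose factor is then at most $1-\delta/\sqrt2$. Each step of either algorithm uses four calls. □

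## 5. Problems with no angle condition

The convergence theorem for the *CQ* algorithm requires nothing like (1.3). We can also determine exactly what is achievable without the transpose in that generality. Assume that $\phi>0$.

**Proposition 5.1.** *Suppose only that $F$ is nonempty and that $A$ has condition number at most $\kappa$. Let $x^0\in C$ and*

$$x^{j+1}=P_C\bigl(x^j+\cos^2\!\phi\,(\Pi x^j-x^j)\bigr).$$

*Let $\bar x^k\in C$ be the average of $x^1,\ldots,x^k$ with weights proportional to $\cos^{2j}\!\phi$. Then*

$$d(\bar x^k,D)\leqslant\frac{\sin\phi}{\sqrt{1-\cos^{2k}\!\phi}}\;d(x^0,F).$$

*No transpose-free method that returns a point of $C$ after a fixed number of calls can guarantee a constant smaller than $\sin\phi$ in every dimension, even in root mean square.*

**Proof.** Let $z=P_Fx^0$. Lemma 3.1, with $H=I$, $Q'=D$, $s=\sin\phi$ and $t=1$, gives

$$d(x^j,D)^2+\cos^2\!\phi\,\|x^j-z\|^2\leqslant\|x^{j-1}-z\|^2.$$

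Multiply by $\cos^{2j-2}\!\phi$ and sum over $1\leqslant j\leqslant k$. The terms involving $z$ telescope, and the multipliers sum to $(1-\cos^{2k}\!\phi)/\sin^2\!\phi$. Convexity of $d(\cdot,D)^2$ gives the bound.

The last assertion follows from (4.2) and (4.5) on letting $N\to\infty$. □

## 6. The *CQ* algorithm with an unmatched backprojector

In tomography the transpose is often replaced by a cheaper backprojector $B$. Convergence results for this situation impose spectral conditions in the linear case [9], cocoercivity of a regularized operator [7], or strong convexity [15]. For consistent problems, our arguments give a sharp worst-case condition in terms of $\|B-A^T\|$ and an error bound.

In this section $A$ is any $M$ by $N$ matrix, scaled so that $\|A\|\leqslant1$, and $Q\subseteq\mathbb R^M$. We assume that $F$ is nonempty and that, for some $s\geqslant0$ and $0<a<1$,

$$\|B-A^T\|\leqslant s,\qquad d(Ax,Q)\geqslant a\,d(x,F)\quad\text{for all }x\in C. \tag{6.1}$$

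A method may now call $P_C$, $P_Q$, $A$ and $B$.

**Theorem 6.1.**

*(a) If $s<a$, the iteration (3.2) with $g^k=B(I-P_Q)Aw^k$ converges to a member of $F$, and*

$$d(x^k,F)\leqslant(\sqrt3/a)\,e^{-k(a-s)/6}\,d(Ax^0,Q).$$

*(b) Let $s<a$ and put $\delta=a-s$. For any method making at most $m$ calls, at most $k$ of them to $B$, there is a problem satisfying (6.1) for which (4.1) holds with $x^0\in C\setminus F$. Here $k$, $m$ and $M=N$ are as in theorem 4.1.*

*(c) Let $s\geqslant a$. For any method making at most $m<N$ calls, there is a problem satisfying (6.1), with $M=N$ and $x^0\in C\setminus F$, for which $\mathbb E\,d(\hat x,F)^2\geqslant(1-m/N)\,d(x^0,F)^2$.*

**Proof.** For (a), the vector $g^k$ is an $s$-gradient for $H=A$ and $Q'=Q$. Proposition 3.1 applies, with $\eta=(a-s)(a+s)/a\geqslant a-s$.

For (b), take $\zeta_l$ and $\nu_l$ from lemma 4.1, and let $X=Y=(\mathbb C^2)^{2k+1}$. On the $l$th block let $A_0$ and $B_0$ be multiplication by

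$$f(\zeta_l)\qquad\text{and}\qquad\overline{f(\zeta_l)}-\tfrac12s(1+\bar\zeta_l),$$

respectively. Let $z$ have $l$th block $(\sqrt{\nu_l},0)^T$, and take $C_0=X$ and $Q_0=\{A_0z\}$. By (4.3) we have $a\leqslant|f(\zeta_l)|\leqslant1$, so $\|A_0\|\leqslant1$ and (6.1) holds. Also, $B_0A_0$ acts on the $l$th block as $\Lambda(\zeta_l)$.

Use the levels

$$X_j=\mathrm{span}_{\mathbb R}\{(B_0A_0)^iz\;|\;1\leqslant i\leqslant j\},\qquad Y_j=\mathbb R A_0z+A_0X_j,$$

with $B_0$ distinguished. Lemma 4.1 gives $d(z,X_k)\geqslant r^k$, and lemma 4.2 completes the argument as in the proof of theorem 4.1.

For (c), take $A=aU$, $B=0$, $C=\mathbb R^N$, $Q=\{ab\}$ and $x^0=0$, and apply lemma 4.3. □

## 7. Summary

For consistent problems satisfying (1.3), the inverse of $A$ can replace its transpose, at a worst-case cost independent of the dimension, exactly when the angle $\theta$ between the sets exceeds the angle $\phi$ determined by the condition number. The oblique iteration set aside in [4] works throughout that range. Outside it, no method using the same four maps has a dimension-independent rate.

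Under the conditions of corollary 4.1, the optimal cost has order $\delta^{-1}\log(1/\epsilon)$. For $\theta\leqslant\pi/4$ it is attained by a damped, inertial form of the oblique iteration, which requires a lower bound for the angle and an upper bound for the condition number. An unmatched backprojector obeys corresponding bounds, with $a-s$ in place of $\delta$.

For small $\delta$, our upper and lower convergence factors are approximately $e^{-\delta/6}$ and $e^{-2\delta}$. We have not determined the best constant in the exponent.
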